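# Heterogeneous Multi-Player Bandits Under Unlimited Adversarial Attacks: A Square-Root Law for the Unattacked Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study heterogeneous multi-player bandits in which an adaptive adversary erases rewards during an unknown number $W$ of the $T$ time steps. The known guarantee, $O(\log^{1+\delta}T+W)$, uses a protected communication channel and says nothing once a constant fraction of the steps is attacked. We determine how much the players must lose in the steps that are *not* attacked. Without communication or shared randomness, we achieve regret $O(\log T+\sqrt{W\log T})$ in these steps, and $\tilde O(\sqrt T)$ uniformly over instances, however large $W$ is. The adversary may choose its targets after seeing the players' actions. Against this adversary we prove an $\Omega(\sqrt W)$ lower bound for two players, whereas protected bits remove the dependence on $W$ entirely. If the targets must be chosen in advance, a second policy lowers $\sqrt W$ to $W^{1/3}$, but polynomial growth in $W$ remains unavoidable for three players.

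## I. Introduction

In the stochastic multi-armed bandit problem, a learner repeatedly chooses among arms with unknown reward distributions, and regret of order $\log T$ is unavoidable [2]. In the multi-player version, $K$ players choose among $M$ arms simultaneously, and players who collide receive nothing. The standard application is spectrum access by radios without a central controller; see the survey [3].

When the mean rewards differ between players, the goal is a maximum-weight matching of players to arms. No player can compute it from its own observations. One line of work reaches it through payoff-based dynamics [4], [5]. Another transmits estimates through deliberate collisions [6]–[8]. Both approaches assume that collisions are caused by other players, which fails in the presence of a jammer.

Mahesh et al. [9] treat adversarial collisions for homogeneous players and obtain regret linear in the number of such collisions, up to logarithms. Magesh and Veeravalli [1] introduce the heterogeneous problem. They obtain regret $O(\log^{1+\delta}T+W)$ using one-bit messages that the adversary cannot touch, assuming that every step has a positive probability of being attack-free. Work on adversarial rewards [10]–[12] concerns rewards that are common to all players and fixed in advance.

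A term $O(W)$ merges two losses. One occurs during the attacks and cannot be prevented. The other occurs when nobody is attacking, because earlier attacks have left the players uncoordinated. If 99% of the steps are attacked, an $O(W)$ bound allows the players to lose the remaining 1% as well. We call the second loss the *clean regret*.

**Our Contributions:** We show that the clean regret can be made sublinear in $W$ with no communication and no assumption on how often the adversary attacks. Each attacked step then costs, to first order, only the reward available in that step. The growth of the clean regret depends on what the adversary sees, as follows (logarithms omitted).

| What the adversary decides after seeing the current actions | No communication | Protected bits |
|---|---|---|
| Nothing (*blind*) | between $W^{1/7}$ and $W^{1/3}$ | no growth |
| Which arms to attack (*aimed*) | $W^{1/2}$, tight | no growth |
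| Whether and where to attack (*reactive*) | at least linear | no growth |

The upper bounds hold for all $2\le K<M$. The lower bounds use three players in the first row and two in the others. Thus the protected bits of [1] are not needed for sublinear clean regret, but they cannot be dropped if it is to stay logarithmic.

Several ingredients come from earlier work. Our learning rule combines edge elimination [7] with differential encoding [8]. Positive rewards serve as unforgeable signals in [12], [16], and Gan [12] also replaces acknowledgments by a player's own reward counts. Communication against an unknown amount of interference is studied in [13]–[15], with delay linear in that amount, and [15] signals termination by silence. Our lower bounds use indistinguishability in the tradition of the coordinated attack problem [17]. The short reactive bound adapts the idea of [13].

## II. System Model

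There are $K\ge2$ players and $M>K$ arms, as in [1]. The players have IDs $1,\dots,K$ and know $K$, $M$, $T$ and the current time. At step $t$, player $k$ picks an arm $a_{t,k}$. It *succeeds* if no other player picks that arm and the arm is not attacked. It then receives an independent draw from a distribution on $(0,1]$ with mean $\mu_k(a_{t,k})$. Otherwise it receives zero.

As in the exploration rule of [1], a zero therefore means a collision or an attack, and the player cannot tell which. Each player observes only its own actions and rewards. Unless stated otherwise, there is no communication and all randomness is private.

Let $J(\mathbf a)$ be the total mean reward of the profile $\mathbf a$ without attack, and let $J^*=\max_{\mathbf a}J(\mathbf a)$. A *matching* is a profile of distinct arms. Let $\Delta$ be the difference between the values of the best and second-best matchings. The players do not know $\Delta$.

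The adversary knows the instance, the policy and the entire past, but not the current reward draws. In each step it either attacks a nonempty set of arms or leaves the step *clean*.

- A *blind* adversary chooses its attack before the players draw their actions.
- An *aimed* adversary decides whether to attack before they draw their actions, and chooses the arms after seeing them.
- A *reactive* adversary makes both decisions after seeing the actions.

Every blind adversary is aimed. Let $W$ be the number of attacked steps, which may be random. The clean regret is

$$R^\circ(T)=\mathbb E\sum_{t\le T,\ t\text{ clean}}\big(J^*-J(\mathbf a_t)\big).$$

The regret $R(T)$ of [1] is $TJ^*$ minus the expected total reward, so

$$R(T)\le J^*\,\mathbb EW+R^\circ(T).\tag{1}$$

The coefficient $J^*$ cannot be reduced, because the adversary may attack all arms. Throughout, $\ell=\lceil 6\ln(MT)\rceil$.

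## III. Algorithm

The policy consists of a learning rule and a mechanism that carries it out without a communication channel.

### A. Learning rule

An *edge* is a player–arm pair $(k,m)$. Each active edge has a common estimate $\hat\mu_k(m)$ and a *witness*, which is a matching containing it. Initially all edges are active, the estimates are $1/2$, and the witnesses are fixed arbitrarily. Ties are always broken by a fixed rule. Phase $r=1,2,\dots$ uses $n_r=2\ell 4^r$ and proceeds as follows.

1. For each active edge $(k,m)$ in turn, the players occupy its witness until player $k$ has had $n_r$ further successes. Player $k$ then announces, in three bits, the $d\in\{-2,\dots,2\}$ for which $\hat\mu_k(m)+d2^{-r}$ is closest to the average of its first $n_r$ rewards from $m$. This becomes the new estimate.
2. Consider the matchings made of active edges. An edge stays active if one of them contains it and has estimated value within $2K2^{-r}$ of the largest. The best such matching becomes its witness.
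3. If only $K$ edges remain, the players occupy that matching forever.

### B. Posts and tests

Each player has a current arm, called its *post*. Players signal by leaving their posts, since the adversary cannot make an occupied arm look free.

Time is divided into epochs $i=0,1,\dots$ of length $\ell/\eta_i^2$, where $\eta_i=2^{-i}/(2K)$. In each step of epoch $i$, every player tosses a private coin with heads probability $\eta_i$.

To *test* a set $S$ of one or two arms, a player plays a uniform arm of $S$ on heads and its post on tails. Only successes on heads are counted. The counts restart with each test and each epoch. An arm is *certified*, for the rest of the test, once its count reaches $4\ell$. A player that is not testing always plays its post.

### C. Moves

The players change posts one at a time in cyclic order, following a sequence of arms $z_1,z_2,\dots$ called the *itinerary*. Entry $j$ is *owned* by player $j$ modulo $K$. The initial posts are $z_k=k$ for $k\le K$. For $j>K$, move $j$ takes its owner from $z_{j-K}$ to $z_j$.

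Most entries are known to everyone in advance. A *data entry* $z_i$ is chosen by its owner from two known arms, and conveys one bit to the owner of entry $i-1$. Let $S_i$ be the set of possible values of $z_i$, so that $S_i=\{z_i\}$ for all other entries. Section V constructs an itinerary that implements the learning rule.

**Algorithm 1: Policy for player $k$**

For $j=k+K,\,k+2K,\dots$, as long as the itinerary has an entry $j$:

1. *Wait.* Unless $j=K+1$, test $S_{j-K-1}$ until all its arms are certified.
2. *Read.* If entry $j-K+1$ is a data entry, test $S_{j-K+1}$ until one arm is certified. Decode $z_{j-K+1}$ as the other arm.
3. *Sample.* If the learning rule calls for it here, play the post until $n_r$ further successes occur.
4. *Move.* Change the post to $z_j$.

After the last move, play the post forever.

## IV. Main Results

**Theorem 1.** *There is an absolute constant $C$ such that, against every aimed adversary, Algorithm 1 satisfies*

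$$R^\circ(T)\le C\left(\frac{K^4M^6\,\ell}{\Delta}+K^2M^3\log\frac{8K}{\Delta}\,\sqrt{\ell\,\mathbb EW}\right)$$

*whenever $\Delta>0$. On every instance it satisfies $R^\circ(T)\le CK^2M^3\ell^{3/2}\sqrt T$.*

By (1), on a fixed instance with $\Delta>0$,

$$R(T)\le J^*\,\mathbb EW+O\big(\log T+\sqrt{\mathbb EW\log T}\big).$$

**Proof Sketch.** An occupied arm gives a counted success only if the tester and the occupant both toss heads. This happens about $\ell$ times per epoch, whatever the adversary does, so no certificate is false. In a clean step of epoch $i$, the player whose turn it is makes progress with probability at least $\eta_i/4$. A move near time $t$ therefore needs about $\sqrt{\ell t}$ clean steps. The number of moves is bounded independently of $T$ and $W$. The full proof is in Appendix B.

**Corollary 1.** *Suppose also that $\Delta>0$ and that each step is clean with conditional probability at least $p>0$. Then, with probability $1-O(1/T)$, Algorithm 1 plays the optimal matching at every step after the first $O(p^{-2}\log T)$.*

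The next theorem shows that the square root is necessary.

**Theorem 2.** *Let $K=2$ and $M\ge3$. There are three instances with deterministic rewards and $\Delta=1/2$ such that the following holds. For every policy and all integers $1\le w\le T$, on one of these instances an aimed adversary attacking only in the first $w$ steps forces*

$$R^\circ(T)\ge 10^{-4}\lfloor\sqrt w\rfloor .$$

**Proof Sketch.** Suppose the clean regret is at most $B$. A player that is unsure of its optimal arm must leave its current arm at a rate of about $1/B$, or it could remain on a wrong arm for too long. These absences let the adversary imitate, for the other player, the clean steps of a different instance. It can thus allow about $w/B$ wasted clean steps without resolving the uncertainty, so $B\gtrsim w/B$. Appendix C proves this for arbitrary policies.

The adversary in that proof uses the current actions only to hit one player and spare the other. The bound therefore also holds for a blind adversary that attacks player–arm pairs, a natural model when receivers are in different places. A blind adversary that must attack whole arms is provably weaker.

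**Theorem 3.** *(a) There is a policy such that, on every instance with $\Delta>0$ and against every blind adversary,*

$$R^\circ(T)\le C_{K,M,\Delta}\big(\ell+\ell^{2/3}(\mathbb EW)^{1/3}\big).$$

*(b) Let $K=3$ and $M\ge4$. There are a constant $c_M>0$ and finitely many instances with deterministic rewards and $\Delta\ge1/100$ such that the following holds. For every policy and all $1\le w\le T$, on one of these instances a blind adversary attacking only in the first $w$ steps forces $R^\circ(T)\ge c_Mw^{1/7}-1$.*

The proofs are in Appendices D and E. The remaining entries of the table are simpler.

**Proposition 1.** *(a) Suppose $\Delta>0$ and players can broadcast protected bits. Then $R^\circ(T)=O(K^3M\ell/\Delta)$ is achievable against every reactive adversary.*

*(b) Without communication, for $K=2$, every policy and every $w\le T$, a reactive adversary attacking only in the first $w$ steps forces $R^\circ(T)\ge w/4$ on one of two fixed instances.*

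The lower bounds concern $R^\circ(T)$. They do not assert that (1) is tight in its second term. We have not optimized the dependence on $K$ and $M$, and the exact exponent for blind adversaries remains open.

## V. The Itinerary

A *block* lists all $M$ arms in some order, each once or twice in succession. It is *plain* if every arm appears once, and *doubled* if every arm appears twice.

The itinerary is a concatenation of blocks, starting with the plain block $1,\dots,M$. Consecutive blocks have the same order, with one exception: between two doubled blocks, one arm may be moved to the end of the order. A *padding block* repeats between $0$ and $K-1$ arms, so the next block can be made to start with any desired owner. We use two kinds of segment.

**Occupying a matching $\pi$, with player $k$ sampling.** Use $M+1$ doubled blocks to reach an order beginning with $\pi(k),\pi(k+1),\dots,\pi(k-1)$, where player indices are cyclic. This is done by moving the arms to the end one by one in the desired order. Add a padding block, and then a plain block whose first entry is owned by $k$.

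After the first $K$ entries of this block, the posts form $\pi$ and player $k$ moves next. It samples before that move. To occupy $\pi$ forever, end the itinerary after these $K$ entries.

**Sending a bit from player $k$ to player $k-1$.** Let $x,y$ be the last two arms in the current order. Use a padding block, then a block in which all arms except $x,y$ appear twice, then a doubled block. Choose the padding so that the final entry $y$ of the middle block is owned by $k$. This is the data entry. Player $k$ keeps $y$ to send 1 and replaces it by $x$ to send 0.

A bit is announced to everyone by passing it along $K-1$ times. A phase has at most $KM$ active edges, and each needs $O(M^2)$ entries. Including the initial and final segments, a phase thus involves at most $Q=O(KM^3)$ tests. We take $Q\ge KM$.

**Lemma 1.** *If $i+2\le j\le i+K$, then $z_j\notin S_i$. If entry $i$ is a data entry, this also holds for $j=i+1$.*

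Call the owner of move $j$ *on turn* between moves $j-1$ and $j$. Put $h(t)=K\ell+\sqrt{\ell t}$. The good event $\mathcal G$ below is defined in Appendix A.

**Lemma 2.** *On $\mathcal G$, moves occur in order and all bits are read correctly. Moreover, up to time $t$:*

1. *each test uses at most $288h(t)$ clean steps while its player is on turn;*
2. *each sampling operation of phase $r$ uses at most $5n_r$ clean steps;*
3. *at most $12Kh(t)$ steps contain a toss of heads.*

Both lemmas are proved in Appendix B.

## Appendix A: Concentration and Elimination

Consider a sequence of events, one per step, with conditional probabilities $\lambda_t$. For a time interval, let $N$ be the number of events that occur and let $\Lambda$ be the sum of the $\lambda_t$. From any starting time, $\exp(N-(e-1)\Lambda)$ and $\exp((1-1/e)\Lambda-N)$ are supermartingales. By Markov's inequality and a union bound, with probability at least $1-2T^2e^{-\ell}$ every interval satisfies

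$$N\le2\Lambda+\ell,\qquad \Lambda\le2N+2\ell.\tag{2}$$

We condition on the past and on whatever the adversary decides before the actions are drawn. The one exception is the event "the step is clean" in Corollary 1, for which we condition only on the past.

Each upper-bound proof applies (2) to $O(M^2)$ sequences. Let $\mathcal G$ be the event that (2) holds for all of them and that, for every edge and every $r\le T$, the average of its first $n_r$ reward draws is within $2^{-r-1}$ of the mean. By Hoeffding's inequality, each of the latter conditions fails with probability at most $2e^{-\ell}$. Hence $P(\mathcal G^c)=O((MT)^{-4})$, and $\mathcal G^c$ contributes $O(1)$ to the regret.

**Lemma 3.** *Suppose $\mathcal G$ holds and announcements are delivered correctly. Then the estimates made in phase $r$ have error at most $2^{-r}$, and every witness $\pi$ used in phase $r$ has $J^*-J(\pi)\le8K2^{-r}$. If $\Delta>0$, the rule stops with the optimal matching in a phase $\rho$ with $2^\rho\le8K/\Delta$.*

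*Proof.* By induction, the old estimate is within $2.5\cdot2^{-r}$ of the new average. The new estimate is therefore within $2^{-r-1}$ of that average, and within $2^{-r}$ of the mean.

Estimated values of matchings thus have error at most $K2^{-r}$. So the edges of optimal matchings stay active, and every new witness has gap at most $4K2^{-r}$. The bound on the witnesses of phase 1 is trivial. Once $4K2^{-r}<\Delta$, every new witness is the optimal matching. ∎

## Appendix B: Proof of Theorem 1

*Proof of Lemma 1.* First set each data entry to its value $y$. An arm occurs in runs of length at most two. Consecutive runs of the same arm are separated by at least $M-1\ge K$ entries if the two blocks have the same order. Otherwise both blocks are doubled and the arm's rank drops by at most one, so at least $2(M-2)\ge K$ entries intervene. This proves the claim for two entries that are not data entries.

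The two entries $x,y$ ending the middle block of a bit segment are preceded and followed by $2(M-2)\ge K$ entries that avoid both arms. This proves the claim when either entry is a data entry, for both values of the bit. ∎

*Proof of Lemma 2.* Apply (2) to the steps in which two given players both toss heads. In one epoch $\Lambda\le\ell$, so there are at most $3\ell$ such steps. A counted success on another player's post requires both players to toss heads. Therefore:

> (∗) If $x$ is another player's post when a test starts, then $x$ is not certified before that player moves.

We argue by induction on $j>K+1$. The wait before move $j$ starts after move $j-K$, or at time 1. At that moment the owner of move $j-1$ has post $z_{j-K-1}\in S_{j-K-1}$. By (∗), move $j$ comes after move $j-1$.

Between these two moves, the other players have posts $z_{j-K+1},\dots,z_{j-1}$. By Lemma 1, none of these lies in $S_{j-K-1}$. If $z_{j-K+1}$ is a data entry, its owner occupies it, and the other arm of $S_{j-K+1}$ is not the post of any other player. By (∗), the bit is read correctly. All bits of a phase are read before its segments end, so all players compute the same continuation in time.

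Say that an on-turn test makes *progress* when it counts a success on an uncertified arm that is not another player's post. Such an arm exists until the test ends. In a clean step of epoch $i$, progress has probability at least

$$\tfrac12\eta_i(1-\eta_i)^{K-1}\ge\eta_i/4.$$

A test makes progress at most $8\ell$ times per epoch. By (2), it uses at most $72\ell/\eta_i=144K\ell2^i$ clean steps of epoch $i$ while on turn.

If epoch $i\ge1$ has begun by time $t$, then $t>K^2\ell4^i$. So $K\ell2^i\le h(t)$ for every epoch begun by time $t$. Summing the geometric series gives (1) of the lemma.

A sampling player succeeds in a clean step with probability at least $1/2$. By (2), it needs at most $4n_r+4\ell\le5n_r$ clean steps. Finally, (2) bounds the number of steps of epoch $i$ containing heads by $3K\ell/\eta_i$, and these bounds sum to at most $12Kh(t)$. ∎

*Proof of Theorem 1.* Work on $\mathcal G$, and let $C$ denote absolute constants. Let $\tau_r$ be the time at which phase $r$ ends, or $T$ if that is earlier. The final segment is counted in the last phase.

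Each step up to $\tau_r$ is attacked, or is a clean step in which the on-turn player samples or tests. By Lemma 2,

$$\tau_r\le W+CKM\ell4^r+CQr\,h(\tau_r).\tag{3}$$

An inequality $\tau\le a+b\sqrt\tau$ implies $\sqrt\tau\le\sqrt a+b$. Hence

$$h(\tau_r)\le\sqrt{\ell W}+CQ\ell2^r.\tag{4}$$

A clean sampling step without heads plays the witness, and costs at most $8K2^{-r}$ by Lemma 3. Any other clean step costs at most $K$. The clean regret of phase $r$ is therefore at most

$$CKQ\,h(\tau_r)+CK^2M\ell2^r.\tag{5}$$

There is no clean regret after the final segment. Summing (5) over $r\le\rho$ and using (4) gives

$$CKQ\rho\sqrt{\ell W}+CKQ^2\ell2^\rho .$$

Lemma 3 and Jensen's inequality give the first bound.

For the second bound we may assume $T\ge K^2\ell$, since otherwise $KT\le K^2\sqrt{\ell T}$. A phase $r\ge2$ starts only if $n_{r-1}\le T$. So the last phase $\rho$ that starts satisfies $\rho\le\ell$ and $\ell2^\rho\le2\sqrt{\ell T}$. Now sum (5), using $h(\tau_r)\le2\sqrt{\ell T}$. ∎

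The horizon enters the policy only through $\ell$, and the proof applies to every shorter run. Restarting at the times $M^{2^i}$ therefore removes the need to know $T$, at the cost of a constant factor in Theorem 1.

*Proof of Corollary 1.* Let $\tau=\tau_\rho$. As in (3), the number of clean steps up to $\tau$ is $O(\ell+\sqrt{\ell\tau})$, with a constant depending on $K,M,\Delta$. By (2), this number is at least $p\tau/2-\ell$. Hence $\tau=O(\ell/p^2)$. ∎

*Proof of Proposition 1(a).* Run the learning rule directly. The sampling player uses protected bits to announce that it has finished and to send $d$, and all players change arms together. Every clean sampling step yields a sample. By Lemma 3, the clean regret on $\mathcal G$ is at most

$$\sum_{r\le\rho}KM\,(8K2^{-r}n_r+4K)=O(K^3M\ell/\Delta).\qquad∎$$

## Appendix C: Proof of Theorem 2

### A. Simulated games

Fix a policy. An *automaton* is one player's rule, run with a fixed vector of deterministic rewards called its *type*. Its *outcome* in a step is its action together with whether it succeeded. By conditioning on its own history, we may assume that automaton $z$ draws its action from a distribution $p_z$ determined by its past outcomes. This is the usual passage to behavioral strategies. A *game* is a set of automata, one for each player.

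We construct processes in which an automaton belongs to several games at once. Suppose that in each step, given the whole past, the outcome of a game $e$ has the law produced by some permitted attack. Then an adversary can reproduce the process on the instance of $e$. It makes that attack, observes the outcome, and samples everything else from the conditional law. It can stop attacking at any time, in particular after a *mismatch*, meaning that two games assign different outcomes to a shared automaton.

Let $B$ be the supremum of $R^\circ(T)$ over the instances considered and over the permitted adversaries that attack only in the first $w$ steps. The increments of clean regret are nonnegative. So the expected clean regret of any one game, until its simulation stops, is at most $B$.

A *shadow* of $e$ is a new game that starts from the current history of $e$, shares some of its automata, and has separate copies of the others. An adversary can follow $e$ until the shadow is created and follow the shadow afterwards. Thus each shadow also has expected clean regret at most $B$, up to and including its first mismatch.

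**Masking.** Suppose the outcome of $z$ has been drawn, and $\sigma(y)$ is its probability of success given action $y$. In another game containing $z$, let $g(y)$ be the probability that no partner of $z$ plays $y$. Suppose $\sigma(y)\le g(y)$ for all $y$.

Given that $z$ played $y$ and succeeded, draw the partners from their product law conditioned on avoiding $y$. Given that it played $y$ and failed, draw them from the law that makes the mixture equal to their product law. This law exists because $\sigma(y)\le g(y)$, and it is within total variation distance $\sigma(y)$ of the product law. Let all partners fail.

The actions in this game are then independent. Its outcome is that of an attack which hits the partners and, when $z$ is alone on $y$, spares it with probability $\sigma(y)/g(y)$. This is a permitted aimed attack. If the inequality fails for some arm $y$, we attack all arms whenever $z$ plays $y$. A success of $z$ on $y$ is then a mismatch.

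### B. The instances

Call arm $k$ the *home* of player $k$. A *strong* player gets 1 at home and $1/4$ elsewhere. A *weak* player gets $3/4$ at home, 1 at the other player's home, and $1/4$ elsewhere.

For $i\in\{1,2\}$, let $s_i$ be a strong player $i$ and let $u_i$ be a weak player $3-i$. The three *main games* are

$$L_1=\{s_1,u_1\},\qquad L_0=\{u_1,u_2\},\qquad L_2=\{u_2,s_2\}.$$

In $L_1$ and $L_2$ it is optimal for both players to stay home. In $L_0$ it is optimal to swap. Any other profile loses at least $1/2$. Note that $u_i$ and $s_{3-i}$ have the same home.

Put $n=\lfloor\sqrt w\rfloor$ and $\theta=1/(100n)$. An automaton $z$ is *pinned* to $x$ if $p_z(x)>1-\theta$, and *loose* if it is pinned to no arm. Let $r_z$ be its probability of not playing its home. We call the pair $s_i,u_i$ *side $i$*, and classify it at each step.

- It is *content* if $r_{s_i},r_{u_i}\le1/2$. A content side is *still* if $u_i$ is pinned, necessarily to its home, and *restless* otherwise.
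- It is *signalling* if $s_i$ is pinned to an arm $x$ other than its home. A signalling side is *covered* if $p_{u_i}(x)>1/2$, and *uncovered* otherwise.

For $i\in\{1,2\}$, call $L_i$ *available* if side $i$ is not content and either $u_{3-i}$ is loose or $u_1,u_2$ are pinned to different arms. Call $L_0$ available if $u_1,u_2$ are pinned to the same arm, or if one side is still and the other is not signalling.

**Lemma 4.** *If no game is available, then either both sides are restless, or one side is still and the other is signalling.*

*Proof.* If both sides are content, neither is signalling. As $L_0$ is unavailable, neither is still.

Otherwise, suppose side 2 is not content. As $L_2$ is unavailable, $u_1$ is pinned. If $u_2$ were pinned too, then $L_2$ or $L_0$ would be available, so $u_2$ is loose. As $L_1$ is unavailable, side 1 is content, and hence still. As $L_0$ is unavailable, side 2 is signalling. ∎

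### C. Four kinds of step

The process runs for $n$ *periods* of $n$ steps. At the start of each period we create four shadows. For $i=1,2$, one is a shadow of $L_i$ sharing only $s_i$, and one is a shadow of $L_0$ sharing only $u_i$. In the descriptions below, automata not mentioned act independently and fail, and games not mentioned have all arms attacked.

**Blackout.** All arms are attacked in all games.

**Rare opening.** An available game is clean with probability $\theta$, and has all arms attacked otherwise. Each of its weak automata is masked in its other main game.

An available game plays a suboptimal profile with probability at least $1/2$. So the step has expected clean regret at least $\theta/4$.

The masking inequality for an automaton $z$ can fail only at an arm $y$ to which its other partner is pinned. In each case of availability, $z$ is then pinned to an arm other than $y$, or its partner in the opened game is pinned to $y$. So $z$ succeeds on $y$ with probability at most $\theta^2$. A mismatch between main games therefore has probability at most $2\theta^2$. Such a mismatch ends the whole process.

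The clean step has probability $\theta$, and there are at most two maskings. Hence a rare opening is within total variation distance $3\theta$ of a blackout.

**Restless opening.** This is used when both sides are restless. Game $L_2$ is clean with probability

$$c=\min\{1/2,\ r_{u_1}/r_{s_2}\},$$

with $c=1/2$ if $r_{s_2}=0$, and has all arms attacked otherwise. Automaton $u_2$ is masked in $L_0$.

The masking inequality holds at arm 2 because $c\,r_{s_2}\le r_{u_1}$. It holds at every other arm $y$ because $c\le1/2\le1-p_{u_1}(y)$. Both $u_1$ and $u_2$ are loose, so the expected clean regret is at least

$$\tfrac12c\max\{r_{s_2},r_{u_2}\}\ge\tfrac12\min\{r_{u_2}/2,\ r_{u_1}\}\ge\theta/4.$$

For side 1, this step has the law of a blackout.

**Feeding $z$.** This is used for $z=s_i$ when side $i$ is uncovered, and for $z=u_i$ when side $i$ is still and the other side is covered. In both cases $z$ is pinned to an arm $x$ that is wrong for it in its shadow. Also, each of its partners in the main games plays $x$ with probability at most $1/2$.

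The shadow of $z$ is clean with probability $1/2$, and has all arms attacked otherwise. In the main games, $z$ takes the same action, and succeeds exactly when it succeeds on $x$ in the shadow. Masking realizes this without a mismatch between main games.

The shadow has expected clean regret at least $1/8$ in this step. It can mismatch only if $z$ leaves $x$. If that happens, we continue with the same rules, using the history of $z$ in the main games.

### D. The process

At the start of each period, choose a plan $P\in\{0,1,2,3\}$ uniformly. Plan 0 *tends* both sides, plans 1 and 3 tend side 1, and plan 2 tends side 2. In each step, use the first rule that applies.

1. If a tended side $i$ is uncovered, feed $s_i$. If this applies to both sides, feed them independently.
2. If a game is available, make a rare opening.
3. If $P=j\in\{1,2\}$ and side $j$ is covered, feed $u_{3-j}$. If $P=3$ and side 1 is restless, make a restless opening.
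4. Make a blackout.

Lemma 4 shows that the steps in rule 3 are allowed. Call a step *active* if it uses rule 1, 2 or 3.

**Lemma 5.** *Modify a period by replacing rare openings with blackouts, still counted as active. From any initial state, the expected number of active steps is at least $n/4$.*

*Proof.* In the modified period, a tended side $i$ and the shadow of $s_i$ evolve on their own. When the side is uncovered, $s_i$ is fed. In every other step, their outcomes have the law of a blackout. Their trajectory therefore has the same law under every plan that tends side $i$.

By Lemma 4, in every inactive step of plan 0, side 1 is covered, or side 2 is covered, or side 1 is restless. The expected numbers of steps with these three properties are unchanged under plans 1, 2 and 3, respectively. Under those plans, all such steps are active. The expected numbers of active steps under the four plans thus sum to at least $n$. ∎

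Return to the unmodified process. An *incident* is a rare opening that turns out clean, or a fed automaton leaving its pinned arm. In each period, *count* the active steps up to and including the first incident.

A period can be coupled with its modified version so that, except with probability $3\theta n+2\theta n=1/20$, the two agree and there is no incident. A period that starts thus has at least $n/4-n/20=n/5$ counted steps in expectation. The process ends early with probability at most $2\theta^2n^2=2\cdot10^{-4}$. So the expected total number of counted steps is at least $n^2/6$.

Before a counted feeding of $z$, its shadow has had no mismatch. Indeed, restless openings occur only under plan 3, which feeds only $s_1$. Each of the $4n$ shadows therefore accounts for at most $8B$ counted feedings in expectation. The three main games account for at most $12B/\theta=1200Bn$ openings in expectation. Hence

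$$n^2/6\le32Bn+1200Bn,$$

and $B\ge n/7392>10^{-4}n$. ∎

### E. Proof of Proposition 1(b)

In instance $i\in\{1,2\}$, player 1 gets 1 on arm $i$. In both instances, player 2 gets 1 on arms 1 and 2. All other rewards are $1/2$.

Run the two games with a shared automaton for player 2. If it collides in neither game, leave both clean. Its arm is then wrong in at least one game. Otherwise, leave clean each game in which it collides, and attack all arms in the other.

Player 2 has the same outcome in both games, and their combined clean regret is at least $1/2$ per step. After $w$ steps, one of the games has expected clean regret at least $w/4$. ∎

## Appendix D: Proof of Theorem 3(a)

A blind adversary cannot choose which player benefits from an unattacked arm. If each player $k$ plays an unattacked arm $y$ with probability $p_k$, then $k$ succeeds on $y$ with probability $p_k\prod_{i\ne k}(1-p_i)$. Thus:

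> (†) The success probabilities of two players on the same arm are proportional to their odds $p_k/(1-p_k)$.

A player can therefore infer from its own successes that the others have received a message. In this appendix, constants may depend on $K,M,\Delta$. We apply (2) to the successes of each player on each arm.

### A. Announcing symbols

Epoch $i\ge0$ now has parameter $\eta=2^{-i}/(2M)$ and consists of $\eta^{-2}$ *windows* of $\ell/\eta$ steps. Put

$$\Gamma=(2M+2)\ell,\quad \Theta=17(\Gamma+\ell)/\eta,\quad A=\ell+144M(\Gamma+\ell),\quad A'=4A+5\ell.$$

A player *listens* by playing uniformly. It *holds* $x$ by playing each other arm with probability $\eta$, and $x$ otherwise. A holder's *sweep of size $a$* lasts until it has $a$ successes on every arm other than $x$. The counts for a sweep, or for a listening stage below, start at zero and restart with each epoch.

The players take turns announcing symbols $x_1,x_2,\ldots\in[M]$, where $x_0=1$ and $x_j\ne x_{j-1}$. Since $M\ge3$, each symbol can carry a bit. Call the player announcing $x_j$ the *speaker*, and the next player the *heir*.

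- Everyone except the speaker listens in two stages. The first lasts until it has $\Theta$ successes on $x_{j-1}$. The second lasts until it has $\Theta$ successes on all arms but one, and it decodes $x_j$ as the remaining arm. A listener other than the heir then starts the first stage for symbol $j+1$.
- The speaker holds $x_j$ for two sweeps of size $A$, and then listens for symbol $j+1$. Whenever it has had $\Gamma$ successes as a holder of $x_j$ in one window, it *pauses*, playing only $x_j$ for the rest of that window.
- After decoding, the heir holds $x_j$. Starting with the next window, it makes two sweeps of size $A'$. It becomes the speaker of $x_{j+1}$ when these finish, or as soon as it has had $\Gamma$ successes as a holder of $x_j$ in one window.

### B. Correctness

Work on $\mathcal G$. Suppose that, when the speaker starts to hold $x_j$, everyone else is in the first stage for symbol $j$. This is true for $j=1$.

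*(i) While both hold $x_j$, neither the speaker nor the heir gets $\Gamma$ successes on it within a window.* Each success requires the other holder to be away. Thus $\Lambda\le M\ell$, and $N<\Gamma$ by (2).

*(ii) While $x_j$ is held, a listener gets fewer than $\Theta$ successes on it per epoch.* It gets none while the speaker pauses. The remaining holding time in a window is covered by two intervals, one for each holder. In each interval, that holder has at most $\Gamma$ successes on $x_j$.

The listener's odds are at most $2\eta$ times the holder's. By (2) and (†), the listener has $\Lambda\le8\eta(\Gamma+\ell)$ per window. Over the epoch it has $N\le16(\Gamma+\ell)/\eta+\ell<\Theta$.

*(iii) Everyone decodes correctly by the time the speaker leaves.* Consider the part of a speaker's sweep that lies in the epoch in which the sweep ends. On each arm $y\ne x_j$, the speaker has $\Lambda\ge(A-\ell)/2$. Its odds are at most $2M\eta$ times a listener's. A player listening throughout this interval therefore has

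$$N\ge\frac{A-\ell}{8M\eta}-\ell\ge\Theta$$

on every such arm. So each sweep completes a stage for each listener that has not yet decoded. By (ii), the decoded arm is $x_j$.

*(iv) The heir does not leave before the speaker.* By (i), it cannot leave by collecting $\Gamma$ successes while the speaker is present. Also by (i), the speaker does not pause during the heir's sweeps. Their odds on each $y\ne x_j$ are then equal. By (2), $A'$ successes of the heir imply $A$ successes of the speaker. So each sweep of the heir completes a sweep of the speaker, if the speaker has not already left.

By (iii), $x_j$ is held without interruption until the heir leaves. By (ii) and (iv), everyone else is then in the first stage for symbol $j+1$. This completes the induction.

### C. Learning and termination

Each symbol $x_j$ gives every player at least $\ell$ samples of every arm other than $x_j$. Phase $r$ starts with $4^{r+1}$ dummy symbols, which give everyone $n_r$ samples of every arm. The players then announce all $KM$ estimates, using the three-bit updates of Section III-A. As in Lemma 3, each estimate has error at most $2^{-r}$.

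They stop when one matching has an estimated lead of more than $2K2^{-r}$. This matching is optimal, and they stop once $4K2^{-r}<\Delta$ at the latest. The number of symbols is thus bounded by a constant.

After the last symbol $x_j$, the heir starts listening instead of announcing. Each player runs a first stage on $x_j$ and then plays its assigned arm forever. The player assigned to $x_j$, if there is one, uses the threshold $6\Theta$ instead of $\Theta$.

By (ii), nobody finishes before the heir leaves. The player assigned to $x_j$ needs at least $5\Theta\ge4\Theta+5\ell$ further successes within one epoch. By (2) and (†), all others finish by then.

### D. Regret

In a clean step, on any arm that is neither held nor permanently occupied, a listener succeeds with probability at least $1/(eM)$. A holding heir succeeds there with probability at least $\eta/e$. By (2), each stage or sweep of the heir uses $O(\ell/\eta)$ clean steps per epoch. The same holds for its wait for the next window and for the final stages.

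Sum over the epochs and the boundedly many symbols. If $\tau$ is the time of termination, or $T$ if that is earlier, then $O(\ell+\ell^{2/3}\tau^{1/3})$ steps up to $\tau$ are clean. Thus $\tau\le W+O(\ell+\ell^{2/3}\tau^{1/3})$, which gives $\tau=O(W+\ell)$. The clean regret on $\mathcal G$ is therefore $O(\ell+\ell^{2/3}W^{1/3})$. Jensen's inequality finishes the proof. ∎

## Appendix E: Proof of Theorem 3(b)

We use the framework of Appendix C-A with blind attacks. Constants may depend on $M$. Mix each action distribution with a sufficiently small multiple of the uniform distribution, and increase $B$ by 1 to absorb the change. Then $B\ge1$ and all actions have positive probability.

### A. The instances

For $k,i\in\{1,2,3\}$, let type $(k,i)$ of player $k$ get $1-km/100$ on each arm $m\in\{1,2,3\}\setminus\{i\}$, and $1/2$ on every other arm. We use the 18 instances in which exactly two players have the same index $i$.

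In such an instance, the third player must take arm $i$. The two ways of placing the other players on the remaining arms of $\{1,2,3\}$ differ in value by at least $1/100$. So $\Delta\ge1/100$. Moreover, *every type occurs in two instances in which its optimal arms differ*.

Consider the bipartite incidence graph of types and instances. We use the standard fact that every finite graph has finite covering graphs of arbitrarily large girth, a consequence of the residual finiteness of free groups. Take a finite cover of girth greater than 8. Its vertices are our automata and main games. Each automaton belongs to one copy of each instance containing its type.

Let $D$ be one more than the number of automaton–arm pairs. Write

$$q_z(x)=1-p_z(x),\qquad f_e(x)=\prod_{z\in e}q_z(x).$$

**Lemma 6.** *Suppose $0\le\lambda_x\le\min_ef_e(x)/D$ for every arm $x$.*

*(a) There is a joint law of outcomes in which each main game $e$ faces the following blind attack: for each $x$, only arm $x$ is spared with probability $\lambda_x/f_e(x)$, and otherwise all arms are attacked. An automaton $z$ playing $x$ succeeds with probability $\lambda_x/q_z(x)$.*

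*(b) Suppose also that $\lambda_x=c\,f_{e_0}(x)$ for some game $e_0$ and all $x$. Then $e_0$ can instead be clean with probability $c$ and have all arms attacked otherwise, with the other games as in (a).*

*Proof.* (a) Choose each pair $(z,x)$ with probability $1/D$, and make a blackout with the remaining probability. Given $(z,x)$, let $z$ succeed only when it plays $x$, and then with probability $D\lambda_x/q_z(x)$. This is at most $f_e(x)/q_z(x)$ for every game $e$ containing $z$. So we can mask $z$ in all these games, conditionally independently. All other automata act independently and fail.

By the girth condition, the masked partners are distinct, and any other game contains at most one of them. Hence the actions within every game are independent. Given the actions in $e$, with $z$ alone on $x$, automaton $z$ is the only one in $e$ to succeed with probability $\lambda_x/f_e(x)$. This is the law of the stated attack.

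(b) Replace the choices $(z,x)$ with $z\in e_0$ by blackouts. Use the spare probability $1/D$ for a new choice, in which $e_0$ is clean with probability $Dc\le1$ and has all arms attacked otherwise.

Under this choice, an automaton $z\in e_0$ playing $x$ succeeds with probability $D\lambda_x/q_z(x)$. Mask it in all its other games. The girth condition applies as before, and the laws in the other games are unchanged. ∎

### B. The process

We keep two families of shadows. The *single* family has a shadow of $e$ sharing only $z$, for every main game $e$ and every $z\in e$. The *pair* family has a shadow for every main game and every pair of its automata, sharing that pair.

A family is *renewed*, by creating all its shadows afresh from the main games, after any of its shadows has a mismatch. The pair family is also renewed after every step of kind II or III below. Shadows not mentioned in a step have all arms attacked.

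Let $\theta\le1/4$ be a parameter. As before, $z$ is pinned to $x$ if $q_z(x)<\theta$. In each step, use the first case that applies.

**I. Two automata of one main game are pinned to the same arm.** Make a blackout in the main games, and leave the shadow sharing this pair clean. It has expected clean regret $\Omega(1)$, and mismatches with probability at most $2\theta$.

**II. Some $q_z(x)$ is less than $\theta^2$.** Let $(z^*,x)$ minimize $q_z(x)$. Case I does not apply, so $f_e(x)\ge\theta^2q_{z^*}(x)$ for every main game $e$.

For each $z$ pinned to $x$ and each single shadow $e'$ of $z$, let $g_{e'}$ be the probability that both partners of $z$ in $e'$ avoid $x$. Put

$$\lambda=\min\Big\{\theta^2q_{z^*}(x)/D,\ \min_{z,e'}q_z(x)g_{e'}\Big\},\qquad \sigma_z=\lambda/q_z(x).$$

Apply Lemma 6(a) with $\lambda_x=\lambda$ and all other coordinates zero. Make each such shadow $e'$ clean with probability $c_{e'}=\sigma_z/g_{e'}\le1$, and attack all its arms otherwise. Let $\bar c=\max c_{e'}$. Then $\bar c\ge\sigma_{z^*}$. By the choice of $\lambda$, we also have $\bar c\ge\theta^2/D$.

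When a pinned $z$ plays $x$, it succeeds with probability $\sigma_z$ both in $e'$ and in the main games. So $e'$ can be coupled to the main games with mismatch probability at most $\theta c_{e'}$. An automaton not pinned to $x$ succeeds with probability at most $\lambda/\theta\le\theta\sigma_{z^*}$. The single family is therefore renewed with probability $O(\theta\bar c)$.

Some single shadow has expected clean regret $\Omega(\bar c)$. To see this, let the shadow $e'$ of $z$ attain $\bar c$. If $g_{e'}\le1/2$, then $e'$ has a collision with probability at least $1/4$. Otherwise $\sigma_z\ge\bar c/2$. Then a shadow in which $x$ is wrong for $z$ is clean with probability at least $\bar c/2$.

**III. Otherwise.** Now $f_e(x)\ge\theta^4$ for all $e$ and $x$. Every automaton has two main games with different optimal arms, so some main game $e_0$ is suboptimal with probability at least $1/2$.

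Apply Lemma 6(b) with $c=\theta^4/D$. Game $e_0$ has expected clean regret $\Omega(\theta^4)$. A single shadow mismatches only if a main automaton succeeds. This has probability at most $\sum_{z,x}\lambda_x/q_z(x)\le\theta^2$.

### C. Counting

Stop the process after $w$ steps, after $g_1$ renewals of the single family, or after $g_2$ renewals of the pair family, whichever comes first. Let $N_{\rm I},N_{\rm II},N_{\rm III}$ count the steps of each kind.

The expected clean regret is $O(B)$ over the main games, $O(Bg_1)$ over the single shadows, and $O(Bg_2)$ over the pair shadows. So there is a constant $C\ge1$, independent of $\theta,g_1,g_2$, such that

$$\mathbb EN_{\rm III}\le \frac{CB}{\theta^4},\qquad \mathbb EN_{\rm II}\le \frac{CBg_1}{\theta^2},\qquad \mathbb EN_{\rm I}\le CBg_2,$$

and such that the expected numbers of renewals of the single and pair families are at most

$$\frac{CB}{\theta^2}+C\theta Bg_1\qquad\text{and}\qquad \mathbb EN_{\rm II}+\mathbb EN_{\rm III}+C\theta Bg_2,$$

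respectively. Choose

$$\theta=\frac1{20CB},\qquad g_1=\Big\lceil\frac{20CB}{\theta^2}\Big\rceil,\qquad g_2=\Big\lceil\frac{20CB}{\theta^4}+\frac{20CBg_1}{\theta^2}\Big\rceil.$$

Then $g_1=O(B^3)$ and $g_2=O(B^6)$. By Markov's inequality, each renewal limit is reached with probability at most $1/10$. Hence the process lasts $w$ steps with probability at least $4/5$, and

$$\tfrac45w\le\mathbb E\big[N_{\rm I}+N_{\rm II}+N_{\rm III}\big]=O(B^7).$$

Undoing the increase of $B$ by 1 proves the theorem. ∎
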